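# What Is a Name List Worth? Sharp Sample-Size Thresholds for Racial Disparities with Hidden Ethnic Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Racial disparities must often be estimated from records that contain names and addresses but not race. List-powered BISG ($\ell$BISG) does this without a name–race table, using name lists and the geographic prevalence of each group. When prevalence is known, the lists are not needed for identification, and it has been unclear what they contribute. We determine their contribution to the required sample size. We let the $d_{\mathcal R}$ groups consist of $k$ unobserved subgroups with their own names, residential patterns, and outcomes, so that the usual independence assumptions can fail. Suppose that $m$ people are sampled per place, the vocabulary has effective size $d\ge m^2$, and the coverage matrix of the lists has rank $p$. The number of places needed in the worst case is then of order $(d/m^2)^{t/(t+1)}$, where $t=k-\max(p,d_{\mathcal R}-1)$. An estimator based on chains of neighbors and namesakes attains this threshold without knowing $k$ or $p$. Below it, no method can reliably determine even the sign of a disparity. Estimators that are linear in the outcomes, including the usual weighting and least-squares procedures, face the sharp threshold $(d/m^2)^{1-1/(2t)}$ for $t\ge1$. This is polynomially larger once $t\ge2$.

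## 1 Introduction

Studies of racial inequality in lending, health, and voting often rely on records from which race is missing. Bayesian Improved Surname Geocoding (BISG) fills the gap by combining a table of racial frequencies for each surname with the racial composition of each neighborhood (Elliott et al., 2009). The resulting probabilities are then passed to a disparity estimator such as BIRDiE (McCartan et al., 2025).

Chasalow, Dasanaike, and Imai (2026) remove the need for the table. Their $\ell$BISG method clusters names with the help of group-specific lists and learns the composition of each cluster from geography. They observe that the lists can be dropped when geographic prevalence is known. In their experiments, lists sometimes improve predictions based on few clusters and make little difference with many. They leave open how the value of a list varies across applications.

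Their paper also points to a complication. Broad groups contain subgroups, such as Hispanics of Mexican and Cuban origin, that differ in both names and location. The $\ell$BISG assumption tolerates this when the subgroups have the same distribution over clusters. Nothing in the construction of the clusters ensures that they do.

We ask how much data it takes to estimate a disparity in the presence of such subgroups, and how much a list saves. The answer depends on a single integer $t$, which is essentially the number of differences between subgroups that the lists fail to register. The required number of places grows with the size of the vocabulary to the power $t/(t+1)$. Beyond the first $d_{\mathcal R}-2$ lists, **each linearly independent list has exactly the same effect on this exponent as removing one hidden subgroup.**

Our analysis rests on two ideas. First, people who share a place, or share a name, tend to belong to the same subgroups. A chain that alternates between neighbors and namesakes is therefore informative even when almost every name in the sample appears once (Section 2.3). Second, a dimension count shows that chains with $t$ shared names determine the disparity (Section 2.4). The threshold is the sample size at which such chains begin to appear.

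We prove that the threshold is attained (Section 3.1) and cannot be improved (Section 3.2). We then show that estimators linear in the outcomes need chains with $2t-1$ shared names (Section 3.3). Thus, there is a polynomial cost to fixing each person's weight before looking at the outcomes.

### Related literature

Existing corrections for dependence between names and geography use additional known margins (Greengard and Gelman, 2025). McCartan et al. (2025) address ethnic differences in outcomes through an auxiliary assignment of surnames to finer groups. Both start from name–race frequency data. We use no such data, and we do not observe the prevalence of any hidden subgroup.

Identification in our model follows the logic of proximal inference (Kuroki and Pearl, 2014; Miao et al., 2018), especially its multi-domain form (Tsai et al., 2024). When $t=0$, the problem reduces to a split-sample instrumental variable regression (Angrist et al., 1999; Bibaut et al., 2024), and we claim no novelty for that case. Estimators that pool namesakes are also familiar from research on social mobility (Santavirta and Stuhler, 2024).

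The closest statistical work is Kong and Valiant (2018), who estimate explained variance in high-dimensional regression from averages over chains of observations. Related statistics appear in Robins et al. (2008). We borrow this device. With unknown covariance, the exponent of Kong and Valiant approaches one as the desired error shrinks. In our problem a fixed chain length suffices at every accuracy, and the task is to find that length exactly. Square-root thresholds like our case $t=1$ arise with many discrete covariates (Zeng et al., 2024). Our dimension count is in the spirit of partial realization theory (Tether, 1970). Our lower bounds follow the principle that a sparse sample reveals only low-order coincidences (Valiant, 2011).

To our knowledge, the two thresholds, their dependence on the lists, and the gap between them are new.

## 2 Methods

Suppose that we draw $J$ places independently from a population of places, and then draw $m\ge2$ residents independently from each. For every resident we observe a name $S$ from a finite set and an outcome $Y\in[-1,1]$. We do not observe the group $R\in\{1,\dots,d_{\mathcal R}\}$, where $d_{\mathcal R}\ge2$. For each sampled place $G$, we know the vector $M_G$ of prevalence rates $\Pr(R=r\mid G)$. Our target is
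$$\psi_r=\mathbb E[Y\,\mathbf 1\{R=r\}].$$
Group means, and hence disparities, follow on dividing by $\Pr(R=r)=\mathbb E[M_{G,r}]$, which is estimable at the rate $J^{-1/2}$.

### 2.1 Hidden subgroups, lists, and name matches

Each person belongs to one of $k$ unobserved subgroups $U$. Every subgroup lies within one group, and every group contains at least one subgroup. Let $A$ be the $k\times d_{\mathcal R}$ zero–one membership matrix. Neither $k$ nor $A$ needs to be known.

**Assumption 2.1 (BISG within subgroups).** $S\perp\!\!\!\perp(G,Y)\mid U$.

When $k=d_{\mathcal R}$, this is the BISG assumption $S\perp\!\!\!\perp G\mid R$ together with the BIRDiE assumption $Y\perp\!\!\!\perp S\mid R,G$. When $k>d_{\mathcal R}$, both may fail. Outcomes can depend arbitrarily on subgroup and place.

Let $\theta_G$ be the vector of subgroup shares in place $G$, and define
$$\Sigma=\mathbb E[\theta_G\theta_G^\top],\qquad c_u=\mathbb E[Y\,\mathbf 1\{U=u\}].$$
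Then $M_G=A^\top\theta_G$ and $\psi=A^\top c$.

The analyst has two tools for working with names, both fixed before sampling. The first is a vector $L(s)\in\{0,1\}^q$ of list indicators. We take its first entry to be identically one, so that there are $q-1$ actual lists. The lists may overlap and may be geographically biased. Their unknown $k\times q$ coverage matrix $\Pi$ has rows $\mathbb E[L(S)^\top\mid U=u]$.

The second is a symmetric match weight $W(s,s')$ that satisfies
$$0\le W(s,s')\le d,\qquad \mathbb E[W(s,S)\mid U=u]\le1\quad\text{for all }s,s',u.\tag{1}$$
The leading example is $W(s,s')=d\,\mathbf 1\{s=s'\}$ when no name has probability above $1/d$ in any subgroup. We therefore call $d$ the effective vocabulary size. Condition (1) also covers skewed name frequencies, by giving common names less weight, and it covers matching on embedding clusters. For two independent people, let
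$$\Gamma_{uu'}=\mathbb E[W(S,S')\mid U=u,U'=u'].$$

**Assumption 2.2 (Rank conditions).** For a constant $\eta\in(0,1)$:

- (a) the smallest eigenvalue of $\Sigma$ is at least $\eta$;
- (b) the smallest eigenvalue of $\Gamma$ is at least $\eta$;
- (c) the $p$th largest singular value of $\Pi$ is at least $\eta$.

Part (a) is the geographic rank condition of $\ell$BISG, applied to subgroups. Part (b) says that subgroups have distinguishable names, although we do not know which names belong to which. Part (c) measures how much the lists see. It always holds with $p=1$, which represents having no lists.

We write $\mathcal P(k,p)$ for the populations with $k$ subgroups that satisfy (1) and both assumptions. Finally, define
$$t=k-\max(p,\,d_{\mathcal R}-1),\qquad J_j=\max(1,\,d/m^2)^{\,j/(j+1)}.\tag{2}$$
Note that $t=0$ exactly when $p=k$.

### 2.2 Why we estimate disparities directly

It is natural to begin by recovering race probabilities. With hidden subgroups, however, these are generally not identified. The next proposition shows that the $\ell$BISG assumption, known to be sufficient for this purpose, is also necessary.

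Call a quantity identified if it is determined by $M_G$ and the distribution of $(S,Y)$ in every place, among populations that satisfy Assumption 2.1 with nonsingular $\Sigma$ and $\Gamma$.

**Proposition 2.3.** *Take such a population in which every name has positive probability in every subgroup and $\Pr(U=u\mid G,Y)$ is bounded away from zero. For any clustering $B=B(S)$, the following are equivalent:*

- *(a) $B\perp\!\!\!\perp G\mid R$;*
- *(b) each $\Pr(B=b\mid G)$ is a linear function of $M_G$;*
- *(c) $\Pr(R\mid B,G)$ is identified.*

Appendix S1 gives the proof. In particular, $\Pr(R\mid S,G)$ is unidentified in these populations whenever the BISG assumption fails. We will see that disparities remain estimable.

### 2.3 Chains of neighbors and namesakes

Let $\bar k\ge k$ be a known bound, and suppose that $J\ge2\bar k+1$. Divide the places into folds $0,\dots,2\bar k$ of size $N=\lfloor J/(2\bar k+1)\rfloor$. Divide the residents of each place into an *incoming* and an *outgoing* half of size $h=\lfloor m/2\rfloor$, discarding any remainders. Give each resident $i$ a partner $i^*$ in the other half, and set
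$$Z_i=\big(L(S_{i^*})^\top,\ M_{G_i}^\top,\ Y_i\big)^\top.$$

A *chain of length $j\ge1$* consists of one place from each of the folds $0,\dots,j$, together with $j$ links. Link $l$ joins an outgoing resident $x_l$ of place $l-1$ to an incoming resident $y_l$ of place $l$. Let $\widehat C_j$ be the average over all chains of
$$Z_{x_1}Z_{y_j}^\top\prod_{l=1}^jW(S_{x_l},S_{y_l}).\tag{3}$$
Under exact matching, a chain contributes only if every link joins two namesakes.

On taking expectations, each place contributes a factor $\Sigma$ and each link a factor $\Gamma$. With $\mu=\Sigma^{-1}c$ and $V=(\Pi,A,\mu)$, the mean of $\widehat C_j$ is therefore
$$C_j=V^\top\Sigma(\Gamma\Sigma)^jV.\tag{4}$$
We use the same formula to define $C_0$. Its blocks involving $\Pi$ are estimated by averaging $Z_iL(S_i)^\top$, and its $(A,A)$ block by averaging $M_GM_G^\top$. These averages form $\widehat C_0$.

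The remaining blocks of $C_0$ are $\mu^\top\Sigma\mu$ and the target $A^\top\Sigma\mu=\psi$ (with its transpose). We call all other entries of $C_0,C_1,\dots$ *observable*. Appendix S2 shows that each observable entry of $C_j$ is estimated without bias and with variance at most
$$\nu_j=\frac1N\left\{j+\Big(1+\frac d{Nh^2}\Big)^j\right\}.\tag{5}$$
This is small once $J$ is a large multiple of $J_j$. Since longer chains are more expensive, we want to rely on the shortest ones possible.

### 2.4 Recovering the disparity

Call a tuple $(\Sigma,\Gamma,\Pi,A,c)$ of size $k'\le\bar k$ *admissible* if $\Sigma$ and $\Gamma$ are symmetric $k'\times k'$ matrices with eigenvalues in $[\eta,\bar k]$, $\Pi\in[0,1]^{k'\times q}$, $A$ is a membership matrix with no zero column, and $c\in[-1,1]^{k'}$. The true tuple is admissible. Every admissible tuple has moments defined by (4).

> **Algorithm 1: Chain estimator**
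>
> **Require:** the sample, lists $L$, match weight $W$, bounds $\bar k$ and $\eta$, and a level $\alpha\in(0,1)$.
>
> 1. Compute $\widehat C_0,\dots,\widehat C_{2\bar k}$.
> 2. Set $\tau_j=(q+d_{\mathcal R}+1)\sqrt{(2\bar k+1)\nu_j/\alpha}$.
> 3. Find an admissible tuple of the smallest size for which every observable entry of $C_j$ is within $\tau_j$ of its estimate, for all $j\le2\bar k$.
> 4. Return $\widehat\psi=A^\top c$ for this tuple, or zero if there is none.

Step 1 can be carried out by successive matrix multiplications, without listing the chains. Step 3 is nonconvex, but its dimension does not depend on $J$, $m$, or $d$.

The fitted tuple need not be close to the true one. Nevertheless, if its observable moments agree with the truth up to length $t$, then it has the same $\psi$. To see why, place the two tuples side by side in a space of dimension at most $2k$. If their targets differ, each of the lengths $0,\dots,t$ forces two further independent directions in this space, one from the prevalence end of the chain and one from the outcome end. The lists, or the prevalence rates themselves, force another $2(k-t)$. The total is $2k+2$, which is impossible. Lemma S3.1 gives a quantitative version of this argument.

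## 3 Results

We now show that $J_t$ is the sample-size threshold for general estimators and that $J_{2t-1}$ is the threshold for linear ones.

### 3.1 How many places are sufficient

**Theorem 3.1.** *There is a constant $C$, depending only on $\bar k$, $q$, and $\eta$, with the following property. For every population in $\mathcal P(k,p)$ with $k\le\bar k$, Algorithm 1 satisfies, with probability at least $1-\alpha$,*
$$\max_r|\widehat\psi_r-\psi_r|\le C\sqrt{\frac{J_t}{\alpha J}}.$$
*If $Jm^2\ge d$, the bound improves to $C/\sqrt{\alpha J}$.*

The proof is in Appendix S3. The algorithm is not told $k$ or $p$, so it adapts to the actual number of subgroups and the actual quality of the lists.

Two cases give the parametric rate. If $p=k$, the size of the vocabulary is irrelevant. If $Jm^2\ge d$, the lists do not affect the rate. The latter agrees qualitatively with the finding of Chasalow et al. (2026) that the advantage of lists fades when there are enough data to fit many clusters, although their comparison concerns prediction.

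### 3.2 How many places are necessary

**Setup.** Fix $2\le d_{\mathcal R}\le k$ and $1\le p<k$, so that $t\ge1$. For each integer $d\ge1$, Appendix S4 specifies a set of $2(k-1)d$ names and $p-1$ lists, with the weight $W(s,s')=d\,\mathbf 1\{s=s'\}$. Our lower bounds refer to $\mathcal P(k,p)$ for these choices. They hold for every $\eta\le\eta_0(k)$, where $\eta_0(k)>0$ depends only on $k$.

**Theorem 3.2.** *Suppose that $J\le\delta J_t$ for some $\delta\in(0,1)$. For every procedure, there is a population in $\mathcal P(k,p)$ with*
$$\big|\mathbb E[Y\mid R=1]-\mathbb E[Y\mid R=2]\big|\ge\frac1{2k}$$
*in which the procedure fails to report the correct sign of this disparity with probability at least $\{1-(t+1)\delta\}/2$.*

Together, Theorems 3.1 and 3.2 determine the worst-case number of places needed for any sufficiently small fixed error, up to a constant factor and uniformly in $d$ and $m$.

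The difficult populations arrange the subgroups in a row. Across places, each subgroup tends to displace those next to it in the row. Lists and prevalence data reveal the beginning of the row, while the outcome is tied to its end. Each shared name carries information one step along the row, and $t$ steps are needed.

### 3.3 The cost of being linear in the outcome

**Setup.** Call an estimator *linear* if it has the form $w_0+\sum_iw_iY_i$. The weights may depend arbitrarily on all sampled names, places, and prevalence rates, but not on the outcomes. This class includes the thresholding and weighting estimators (Chen et al., 2019) and the least-squares estimator of McCartan et al. (2025), with any race probabilities computed from those inputs. It does not include the Bayesian BIRDiE models.

**Theorem 3.3.** *Fix $k$, $p$, $q$, $d_{\mathcal R}$, and $\eta$, and suppose that $t\ge1$.*

- *(a) If $J/J_{2t-1}\to\infty$, there are linear estimators with $\sup_{\mathcal P(k,p)}\mathbb E|\widehat\psi_r-\psi_r|\to0$ for every $r$.*
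- *(b) In the setting of Section 3.2, if $J\le\delta J_{2t-1}$ with $\delta\in(0,1)$, then every linear estimator satisfies*
$$\sup_{\mathcal P(k,p)}\mathbb E|\widehat\psi_1-\psi_1|\ge\frac{1-2t\delta}{16k}.$$

Appendix S5 proves (a), and Appendix S4 proves (b).

When $t\ge2$ and $J_t\ll J\ll J_{2t-1}$, Algorithm 1 with $\alpha$ tending slowly to zero has vanishing worst-case mean absolute error. No linear estimator does. The advantage comes from chains with an outcome at both ends, which use the outcomes themselves to learn how names differ between subgroups.

### 3.4 Discussion

Under the standard assumptions, $k=d_{\mathcal R}$. A full-rank collection of lists then removes all dependence on $d$. With anything less, $t=1$, and the total sample size $Jm$ must be of order $\sqrt d$.

Hidden subgroups make the choice of lists more consequential. Chasalow et al. (2026) generate surnames using separate prompts for three White, three Hispanic, and four Asian origins, and then pool them by race. Suppose, for illustration, that these are the subgroups, along with one Black and one residual subgroup. Then $d_{\mathcal R}=5$ and $k=12$, and we obtain the following exponents of $d/m^2$.

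| Linearly independent lists | $p$ | $t$ | Best estimator | Best linear estimator |
|---|---|---|---|---|
| None | 1 | 8 | 8/9 | 15/16 |
| Four, pooled by race | 5 | 7 | 7/8 | 13/14 |
| Nine | 10 | 2 | 2/3 | 3/4 |
| Ten | 11 | 1 | 1/2 | 1/2 |
| Eleven, kept separate | 12 | 0 | 0 | 0 |

In the last row, $\psi=A^\top\Sigma\Pi(\Pi^\top\Sigma\Pi)^{-1}\Pi^\top c$, and substituting $\widehat C_0$ gives a linear estimator.

The table suggests that lists generated for separate origins should be kept separate, even when only the broad groups are of interest. They need not be exclusive or correctly labeled, since only the rank of their coverage matrix enters the exponent. Embeddings play a complementary role. If matching on embedding clusters preserves the differences between subgroups, it reduces the base $d$.

## 4 Conclusion

Name lists are not needed to identify disparities when geographic prevalence is known, but they govern how much data is required. We have found the exact threshold in a model that allows both the BISG and BIRDiE assumptions to fail through hidden subgroups. Disparities can be estimated at this threshold even when individual race probabilities are unidentified. For $t\ge2$, doing so requires an estimator that is nonlinear in the outcomes.

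Several limitations remain. The thresholds are worst-case statements, and common names that separate the subgroups can serve as additional lists. We have not optimized the constants, and we do not claim that the dependence on the desired accuracy is sharp when $Jm^2<d$. We also assume exact prevalence data and independent sampling within places, which excludes sampling whole families. Extending the analysis to these settings and evaluating the estimator on voter files are natural next steps.

# Appendix

## S1 Identification of race probabilities

**Proof of Proposition 2.3.** The law of total probability shows that (a) implies (b).

Let $f_b$ be the vector of probabilities $\Pr(B=b\mid U=u)$. Under (b), there is a vector $\beta_b$ with $\theta_G^\top f_b=\theta_G^\top A\beta_b$ almost surely. Since $\Sigma$ is nonsingular, $f_b=A\beta_b$. Hence
$$\Pr(R=r,B=b\mid G)=\beta_{b,r}M_{G,r}.$$
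This gives (a). The same argument, with the same $\beta_b$, applies to every observationally equivalent population, which gives (c).

Now suppose that (b) fails. Then $f_{b,u}\ne f_{b,u'}$ for some $b$ and two subgroups $u,u'$ of the same group. Let $\phi_u$ and $\phi_{u'}$ be their name distributions, and choose a different group $r$. Make two changes:

1. Subtract $\epsilon(\phi_u-\phi_{u'})$ from the name distribution of every subgroup of $r$.
2. Given $(G,Y)$, move probability $\epsilon\Pr(R=r\mid G,Y)$ from $u'$ to $u$.

For small $\epsilon>0$, all probabilities remain valid and $\Sigma$ and $\Gamma$ remain nonsingular. The two changes cancel in $\Pr(S\mid G,Y)$ and leave $M_G$ unchanged. However, $\Pr(R=r,B=b\mid G)$ changes by $-\epsilon M_{G,r}(f_{b,u}-f_{b,u'})\ne0$. Thus (c) fails. ∎

## S2 Mean and variance of the chain statistics

**Lemma S2.1.** *For $0\le j\le2\bar k$, each observable entry of $\widehat C_j$ is unbiased and has variance at most $\nu_j$.*

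*Proof.* Let $e_U$ be the indicator vector of a person's subgroup. Assumption 2.1 and independence within places give
$$\mathbb E[Z_ie_{U_i}^\top]=V^\top\Sigma,\qquad \mathbb E[e_{U_i}e_{U_{i'}}^\top]=\Sigma$$
for distinct residents $i,i'$ of one place. Given all places, subgroups, and outcomes, the names are independent, and a link has conditional mean $e_{U_{x_l}}^\top\Gamma e_{U_{y_l}}$. The partners of $x_1$ and $y_j$ appear in none of the chain's links. Multiplying across the independent places gives (4).

For $j=0$, we similarly have $\mathbb E[Z_iL(S_i)^\top]=V^\top\Sigma\Pi$ and $\mathbb E[M_GM_G^\top]=A^\top\Sigma A$. Each estimate averages at least $N$ independent terms bounded by one, so its variance is at most $1/N=\nu_0$.

For $j\ge1$, the variance is the average covariance between the terms (3) of two chains drawn independently and uniformly. The covariance is zero unless the chains share a place, which has probability at most $(j+1)/N$.

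Otherwise, since the two terms have the same mean and the entries of $Z$ are bounded by one, the covariance is at most the expected product of all $2j$ match weights. Links with different indices use disjoint sets of people. Given the subgroups, this expectation therefore factors over $l$. By (1), factor $l$ is at most $d$ if both chains use the same two people at link $l$, and at most one otherwise.

For the chains to coincide on a given set of $a\ge1$ links, they must share at least $a+1$ specified places and $2a$ specified people. This has probability at most $N^{-a-1}h^{-2a}$. Hence the variance is at most
$$\frac{j+1}N+\frac1N\sum_{a=1}^j\binom ja\Big(\frac d{Nh^2}\Big)^a=\nu_j.\qquad∎$$

## S3 Upper bound for the chain estimator

We first bound the difference between the targets of two tuples. In this section, constants depend only on $\bar k$, $q$, and $\eta$.

**Lemma S3.1.** *Take an admissible tuple of size $k$ that satisfies Assumption 2.2(c), and any admissible tuple of size $k'\le k$. Let $\psi$ and $\psi'$ be their targets, and let $\epsilon_j$ be the largest absolute difference between their observable entries of $C_j$. Then, for every $r$,*
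$$|\psi_r-\psi_r'|\le C\max_{0\le j\le t}\epsilon_j^{1/(t+1)}\qquad\text{and}\qquad|\psi_r-\psi_r'|\le C\max_{1\le j\le2k}\epsilon_j.$$

*Proof.* On $\mathbb R^{k+k'}$, define
$$\Omega=\begin{pmatrix}\Sigma&0\\0&-\Sigma'\end{pmatrix},\qquad H=\begin{pmatrix}\Gamma\Sigma&0\\0&\Gamma'\Sigma'\end{pmatrix},\qquad[x,y]=x^\top\Omega y.$$
We use the same bracket for matrices. Both $\Omega$ and $H$ have bounded norms and bounded inverses. Since $\Omega H$ is symmetric, $[Hx,y]=[x,Hy]$.

Stack $V$ above $V'$ to form $\widetilde V=(\widetilde\Pi,\widetilde A,\widetilde\mu)$. Then
$$[\widetilde V,H^j\widetilde V]=C_j-C_j'.$$
Let $a$ be column $r$ of $\widetilde A$, and put $F=(a,\widetilde\mu)$, $\Delta=[a,\widetilde\mu]=\psi_r-\psi_r'$, and $\epsilon=\max_{j\le t}\epsilon_j$. We have
$$[F,F]=\begin{pmatrix}O(\epsilon)&\Delta\\\Delta&O(1)\end{pmatrix},\qquad[F,H^jF]=O(\epsilon)\quad(1\le j\le t).\tag{S1}$$

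Next, we construct a bounded matrix $T$ with $k-t$ columns and smallest singular value at least $\eta$, such that
$$[T,H^jT]=O(\epsilon),\qquad[T,H^jF]=O(\epsilon)\quad(0\le j\le t).\tag{S2}$$
There are two cases.

- If $k-t=p$, take $T=\widetilde\Pi Q$, where $Q$ contains the leading $p$ right singular vectors of $\Pi$. All entries needed for (S2) are observable.
- If $k-t=d_{\mathcal R}-1$, take $T=\widetilde AQ$, where $Q$ has $d_{\mathcal R}-1$ orthonormal columns orthogonal to $\psi-\psi'$. The singular values of $A$ are at least one. The only unobservable entries needed for (S2) enter through $[T,\widetilde\mu]=Q^\top(\psi-\psi')=0$.

Put $T_*=\Omega^{-1}T(T^\top T)^{-1}$, which is bounded and satisfies $[T,T_*]=I$. Consider the square matrix
$$\Xi=\Big[\,(T,\ F,\ H^{-1}F,\dots,H^{-t}F,\ H^{-t}T_*),\ \ (T_*,\ F,\ HF,\dots,H^tF,\ H^tT)\,\Big].$$
Its order is $2(k-t)+2(t+1)=2k+2$, while its rank is at most $k+k'\le2k$.

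The diagonal blocks of $\Xi$ are $I$, then $t+1$ copies of $[F,F]$, then $I$. The blocks above the diagonal are $[T,H^jF]$ and $[F,H^{t-j}T]$ for $0\le j\le t$, $[T,H^tT]$, and $[F,H^{j-i}F]$ for $0\le i<j\le t$. All are $O(\epsilon)$ by (S1) and (S2).

Set these blocks to zero, along with the upper left entry of each diagonal copy of $[F,F]$. The resulting matrix is block triangular, and its determinant has absolute value $|\Delta|^{2t+2}$. It lies within $O(\epsilon)$ of $\Xi$, so its two smallest singular values are $O(\epsilon)$ and the others are bounded. Therefore $|\Delta|^{2t+2}\le C\epsilon^2$, which is the first bound.

For the second, the Cayley–Hamilton theorem gives $I=\sum_{j=1}^{k+k'}b_jH^j$. The coefficients are bounded because $H$ is bounded and $\det H$ is bounded away from zero. Hence $\Delta=\sum_{j\ge1}b_j[a,H^j\widetilde\mu]$, and each bracket is at most $\epsilon_j$ in absolute value. ∎

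**Proof of Theorem 3.1.** By Lemma S2.1, Chebyshev's inequality, and a union bound, the true tuple meets the constraints in Step 3 with probability at least $1-\alpha$. On this event, the selected tuple has size $k'\le k$. Writing $\lambda=\min(1,Jm^2/d)$, we obtain from (5) that
$$\epsilon_j\le2\tau_j\le C(\alpha J\lambda^j)^{-1/2}\qquad(j\le2\bar k).$$
If $\lambda=1$, the second bound of Lemma S3.1 gives an error of at most $C(\alpha J)^{-1/2}$. Since $J_t\ge1$, both claims follow in this case. If $\lambda<1$, then $J\lambda^t=(J/J_t)^{t+1}$, and the first bound gives an error of at most
$$C(\alpha J\lambda^t)^{-1/(2t+2)}\le C\sqrt{J_t/(\alpha J)}.\qquad∎$$

## S4 Lower bounds

### S4.1 A family of populations

Put $D=k-1$ and $v=D-t=\max(p-1,d_{\mathcal R}-2)$, so that $0\le v<D$. Label the subgroups $0,\dots,D$. Group 1 consists of subgroups $d_{\mathcal R}-1,\dots,D$. Group 2 is subgroup $0$. Each of the subgroups $1,\dots,d_{\mathcal R}-2$ forms its own group.

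The family has two parameters. The first is $\rho\in\{1/2,1\}$, which defines $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_D)$ with $\rho_D=\rho$ and all other $\rho_l=1$. The second is $\gamma\in[-1,1]^D$, with $\gamma_l=0$ for $l\le v$.

**Places and outcomes.** Each place $g$ has independent fair signs $\zeta_{g,0},\dots,\zeta_{g,D-1}$, and we set $\zeta_{g,D}=0$. Call the signs with indices $0,\dots,v$ *visible* and those with indices $v+1,\dots,D-1$ *hidden*. A resident $i$ has an independent fair sign $Y_i$ as outcome. For $l=1,\dots,D$, let
$$X_{il}=\zeta_{g,l-1}-\zeta_{g,l}+\gamma_lY_i,\qquad\Pr(U_i=l\mid g,Y_i)=\frac{1+X_{il}/3}{2D}.\tag{S3}$$
These probabilities lie in $[0,1/D]$, and subgroup $0$ receives the remainder.

Sums over consecutive $l$ telescope, so $M_g$ depends only on visible signs. Moreover,
$$\psi_1=-\psi_2=\frac1{6D}\sum_l\gamma_l,\qquad\Pr(R=1)\le\Pr(R=2)=\frac12.\tag{S4}$$

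**Names.** A name is a triple $(s,l,\sigma)$, with stem $s\in\{1,\dots,d\}$, slot $l\in\{1,\dots,D\}$, and sign $\sigma=\pm1$. Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$, let $e_0=0$, and put $\omega_u=e_u-\mathbf 1/(2D)$. These vectors have norm at most one. For each stem, take an orthogonal matrix $O_s=I_v\oplus O_s'$, where $O_s'$ is $t\times t$, and set
$$\Pr(S=(s,l,\sigma)\mid U=u)=\frac{1+\sigma\,(O_s\Lambda\omega_u)_l}{2Dd}.$$
Names are drawn independently of places and outcomes given $U$. For $l=1,\dots,p-1$, list $l$ contains the names with slot $l$ and positive sign.

**The assumptions hold.** Every name has probability at most $1/d$, which gives (1). The possible values of $\theta_G$ affinely span the hyperplane of vectors summing to one, so $\Sigma$ is positive definite. Direct summation gives
$$\Gamma_{uu'}=\frac{D+\langle\Lambda\omega_u,\Lambda\omega_{u'}\rangle}{2D^2}.$$
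This matrix is positive definite because the $\omega_u$ are affinely independent. List $l$ has coverage $(1+\omega_{u,l})/(2D)$, so $\Pi$, including its constant column, has rank $p$. These three matrices depend only on $k$, $p$, and $\rho$. Assumption 2.2 therefore holds with some $\eta_0(k)>0$, for every choice of the $O_s$.

### S4.2 Expansion over paths

For fixed $(\rho,\gamma)$, draw the $O_s'$ independently from the Haar distribution on the orthogonal group. This defines a prior supported on $\mathcal P(k,p)$.

Let $\mathcal V$ consist of the visible signs and the stems and slots of all sampled people. Its distribution does not depend on $(\rho,\gamma)$, and it is independent of the hidden signs, the outcomes, and the $O_s$. Given all of these variables, the name signs $\sigma_i$ are independent with means $(O_{s_i}\Lambda X_i)_{l_i}/(6D)$.

Given $\mathcal V$, the distribution of the remaining data is determined by the moments
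$$\mathbb E\Big[\prod_{i\in\mathcal I}Y_i\prod_{i\in\mathcal I'}\sigma_i\ \Big|\ \mathcal V\Big]\tag{S5}$$
over all sets of people $\mathcal I$ and $\mathcal I'$. Replace each $\sigma_i$ by its conditional mean. A person with $l_i\le v$ contributes a factor that depends only on $\mathcal V$. For the other members of $\mathcal I'$ with stem $s$, averaging over $O_s'$ gives an orthogonally invariant multilinear form in their vectors $(\rho_lX_{il})_{l>v}$.

We now use the first fundamental theorem for the orthogonal group (Weyl, 1946). It states that every such form is a linear combination of products of inner products, one product for each pairing of the arguments. In particular, the form vanishes if the number of arguments is odd. It follows that (S5) is a linear combination, with coefficients depending on $\mathcal V$ but not on $(\rho,\gamma)$, of expressions
$$\mathbb E\Big[\prod_{i\in\mathcal I}Y_i\prod_{\{i,i'\}\in\pi}\ \sum_{l=v+1}^D\rho_l^2X_{il}X_{i'l}\ \Big|\ \mathcal V\Big].\tag{S6}$$
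Here $\pi$ is a collection of disjoint pairs of people, and the members of each pair share a stem. Regard each pair as an edge between the places of its members.

Let $\mathcal E_j$ be the event that every such collection forms a forest with no path of $j$ edges. Loops and repeated edges count as cycles. This event is determined by $\mathcal V$.

**Lemma S4.1.** *If $j\ge1$ and $J\le\delta J_j$ with $\delta\in(0,1)$, then $\Pr(\mathcal E_j^c)\le(j+1)\delta$.*

*Proof.* The hypothesis forces $d>m^2$. With $x=Jm^2/d$, it gives $x\le\delta$ and $Jx^j=(J/J_j)^{j+1}\le\delta$. The probability that stems agree within each of $a$ given disjoint pairs is $d^{-a}$. There are at most $J^am^{2a}$ possible cycles with $a$ edges and at most $J^{j+1}m^{2j}$ possible paths with $j$ edges. A cycle with more than $j$ edges contains such a path. Hence $\Pr(\mathcal E_j^c)\le\sum_{a=1}^jx^a+Jx^j\le(j+1)\delta$. ∎

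On $\mathcal E_j$, expand (S6) using (S3). A term assigns a *level* $l\in\{v+1,\dots,D\}$ to each edge and selects one summand of $X_{il}$ at each end. Its expectation vanishes unless every hidden sign is selected an even number of times. In a surviving term, pair up the edge ends that select the same hidden sign. Since the graph is a forest, this joins the edges into paths with the following two properties.

- **(P1)** Consecutive edges differ in level by at most one, because $\zeta_{g,l}$ appears only at levels $l$ and $l+1$.
- **(P2)** Each end of a path selects either an outcome or a visible sign. A visible sign can be selected only at level $v+1$.

### S4.3 Proofs

**Proof of Theorem 3.2.** Compare the priors with $\rho=1$ and $\gamma=\pm e_D$. By (S4), the disparities have opposite signs and magnitude at least $2/(3D)\ge1/(2k)$.

Outcomes can be selected only at level $D$. By (P1) and (P2), a path from an outcome to a visible sign visits all $t$ levels, so it has at least $t$ edges. On $\mathcal E_t$ there is no such path. Each surviving term therefore selects an even number of outcomes and is unchanged when $\gamma$ is negated.

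Thus the data have the same conditional distribution under both priors on $\mathcal E_t$. By Lemma S4.1, the total variation distance between the two distributions of the data is at most $(t+1)\delta$. The two average error probabilities of any procedure sum to at least $1-(t+1)\delta$, and the claim follows. ∎

**Proof of Theorem 3.3(b).** Compare the priors with $\rho=1$ and $\rho=1/2$, taking $\gamma_l=1/(4\rho_l^2)$ for $l>v$ in each. By (S4), their values of $\psi_1$ differ by $1/(8D)$.

We claim that on $\mathcal E_{2t-1}$, expression (S6) is the same under both priors whenever $|\mathcal I|\le1$. Since the pairs are disjoint, each outcome outside $\mathcal I$ enters at most linearly, and averaging deletes it. If $\mathcal I=\{i\}$ and $i$ is unpaired, the expression is zero. If $i$ is paired with a resident of place $g$, averaging over $Y_i$ replaces $Y_i$ and that edge's factor by
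$$\sum_{l=v+1}^D\rho_l^2\gamma_l(\zeta_{g,l-1}-\zeta_{g,l})=\frac{\zeta_{g,v}}4.$$
This is visible and does not depend on $\rho$.

The remaining edges select no outcomes, so each of their paths begins and ends at level $v+1$. By (P1), such a path can reach level $D$ only if it has at least $2t-1$ edges. On $\mathcal E_{2t-1}$, no surviving term therefore involves $\rho_D$. This proves the claim.

Consequently, on $\mathcal E_{2t-1}$ and given $\mathcal V$, the joint distribution of all names and any single outcome is the same under both priors. For a linear estimator, the conditional mean
$$f=w_0+\sum_iw_i\,\mathbb E[Y_i\mid\mathcal V,\text{names}]$$
is then the same function, with the same distribution, on this event. Let $\psi_1$ and $\psi_1'$ be the two targets. By Jensen's inequality and Lemma S4.1, the two average risks sum to at least
$$\mathbb E\big[\mathbf 1_{\mathcal E_{2t-1}}(|f-\psi_1|+|f-\psi_1'|)\big]\ge\frac{1-2t\delta}{8D}.$$
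One of them is at least half of this amount, and $D<k$. ∎

## S5 Upper bound for linear estimators

**Proof of Theorem 3.3(a).** Take $\bar k=k$. Let $\mathcal K$ be the compact set of admissible quadruples $\vartheta=(\Sigma,\Gamma,\Pi,A)$ of size $k$ that satisfy Assumption 2.2(c). In this section, write $H=\Gamma\Sigma$ and $V_0=(\Pi,A)$, and let $a$ be column $r$ of $A$. The moments
$$\mathbf n(\vartheta)=(V_0^\top\Sigma H^jV_0)_{0\le j\le2t-1}$$
are observable, and their estimates $\widehat{\mathbf n}$ do not use the outcomes. For coefficient vectors $\beta=(\beta_0,\dots,\beta_t)$, define the residual
$$z(\beta,\vartheta)=a-\Pi\beta_0-\sum_{j=1}^tH^jV_0\beta_j.$$

*Step 1: for each attained value $\mathbf n_0$, a single $\beta$ has zero residual for all $\vartheta\in\mathcal K$ with $\mathbf n(\vartheta)=\mathbf n_0$.*

Suppose first that one such $\vartheta$ has zero residual for some $\beta$ with $\beta_t=0$. The quantity $z^\top\Sigma z$ then depends only on $\beta$ and moments of length at most $2t-2$. It vanishes for every $\vartheta$ with the same moments, as required.

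Otherwise, fix any such $\vartheta$, and let $E_i$ be the span of the columns of $V_0,HV_0,\dots,H^iV_0$. Since $a$ is not in the span of $\Pi$,
$$\dim E_0\ge\max(p+1,d_{\mathcal R})=k-t+1.$$
For $1\le i\le t-1$, the space $E_i$ contains both $HE_{i-1}$ and $a$, whereas $a\notin HE_{i-1}$. As $H$ is invertible, $\dim E_i\ge\dim E_{i-1}+1$. Therefore $E_{t-1}=\mathbb R^k$ for every $\vartheta$ with these moments.

For one of them, $a\in HE_{t-1}$ supplies a $\beta$ with zero residual. The quantities $V_0^\top\Sigma H^iz$ for $i\le t-1$ depend only on $\beta$ and $\mathbf n_0$, so they vanish for all the others. Each residual is thus $\Sigma$-orthogonal to $\mathbb R^k$ and must be zero.

*Step 2: choosing the coefficients from the data.*

Fix $\xi>0$. By Step 1 and compactness, each attained value $\mathbf n_0$ has coefficients $\beta$ and a radius $r_0>0$ such that $\|z(\beta,\vartheta)\|\le\xi$ whenever $\|\mathbf n(\vartheta)-\mathbf n_0\|<3r_0$. Cover $\mathbf n(\mathcal K)$ by finitely many open balls with such centers $\mathbf n_i$ and radii $r_i$.

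Choose the coefficients of the first center with $\|\widehat{\mathbf n}-\mathbf n_i\|<2r_i$, and take $\beta=0$ if there is none. If $\|\widehat{\mathbf n}-\mathbf n(\vartheta)\|<\min_ir_i$, such a center exists and the true residual has norm at most $\xi$.

*Step 3: the estimator.*

Using superscripts to denote blocks, set
$$\widehat\psi_r=\beta_0^\top\widehat C_0^{(\Pi,\mu)}+\sum_{j=1}^t\beta_j^\top\widehat C_j^{(V_0,\mu)}.$$
This is linear in the outcomes. With the true moments in place of their estimates, it equals $\psi_r-z^\top c$, and $|z^\top c|\le\|z\|$ because $\sum_u|c_u|\le1$.

If $J/J_{2t-1}\to\infty$, then $\nu_j\to0$ for every $j\le2t-1$, so the event in Step 2 has probability tending to one uniformly. Since $\beta$ ranges over a finite set, Lemma S2.1 gives a worst-case mean absolute error of at most $\xi+o(1)$. Letting $\xi$ decrease to zero sufficiently slowly completes the proof. ∎
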